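# A SHORT PROOF OF THE MULTIPLIER RULE AT A REGULAR POINT IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

In 1940 Goldstine[1] studied the minimum of a functional $f$ under a side condition $g(x)=0$, where $g$ acts between Banach spaces and both functions are of class $C''$. At a point where the first variation of $g$ is onto, and under certain auxiliary hypotheses, he proved a multiplier rule, together with a necessary and a sufficient condition on the second variation. The theorem of Lyusternik[2] and Graves[3] is known to make the auxiliary hypotheses superfluous, and it gives the shortest earlier proof of the rule that I know.[4] That proof has three stages. The open mapping theorem, obtained by a category argument and an iteration, solves the linearized equation with a bound. A second iteration shows that the null directions of that equation are tangent to the constraint. Finally a theorem on adjoint operations supplies a continuous multiplier. Recent elementary proofs[5] avoid these stages, but they concern finite-dimensional spaces.

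This note proves the rule, for functions of class $C'$ at a point where the first variation of $g$ is onto, with one iteration and without the open mapping theorem, adjoints, or implicit functions. Two changes account for the saving. The linearized equation is solved only approximately, which removes the first iteration. Comparison points are formed in every direction, tangent or not, so that the minimum property itself gives the continuity of the multiplier. For functions of class $C''$ the two conditions on the second variation then follow in a few lines each. We thus recover Goldstine's Theorems 2.2, 2.3 and 3.1 in full, without his hypotheses (a)–(d). The results are known, and each of the two devices has precedents, which are credited below. The contribution is the shorter proof obtained by combining them.

---

[1] H. H. Goldstine, *Minimum problems in the functional calculus*, Bulletin of the American Mathematical Society, vol. 46 (1940), pp. 142–149.

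[2] L. A. Lyusternik, *On conditional extrema of functionals*, Matematicheskii Sbornik, vol. 41 (1934), pp. 390–401.

[3] L. M. Graves, *Some mapping theorems*, Duke Mathematical Journal, vol. 17 (1950), pp. 111–114. His proof is reproduced in §1.2 of A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.

[4] For versions of it see D. G. Luenberger, *Optimization by Vector Space Methods*, New York, 1969, chap. 9, and F. S. Botelho, arXiv:2007.02772, §2.

[5] J. Brinkhuis and V. Protassov, *A new proof of the Lagrange multiplier rule*, Econometric Institute report EI2015-39; G. Haeser and D. O. Santos, *A 4-steps elementary proof of existence of Lagrange multipliers*, Optimization Online, 2025.

---

**1. The correction of approximate solutions.** Let $X$ and $Y$ be real Banach spaces, and let $f\colon X_0\to\mathbb R$ and $g\colon X_0\to Y$ be defined on an open subset $X_0$ of $X$, whose points are called *admissible*. Both functions are assumed to be of class $C'$. This means that their first variations $\delta f(x,\xi)$ and $\delta g(x,\xi)$ are bounded and linear in $\xi$, and continuous in $x$ in the operator norm.

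A *solution* is an admissible point at which $g$ vanishes. We fix one solution, move it to the origin, and write

$$p(\xi)=\delta f(0,\xi),\qquad A\xi=\delta g(0,\xi).$$

The origin is *regular* if $A$ maps $X$ onto $Y$. It is a *minimizing point* if $f(x)\ge f(0)$ for all solutions $x$ in some neighborhood of it.

The proof of the multiplier rule takes two facts for granted. One is Baire's theorem: if countably many closed sets cover a Banach space, then one of them contains a ball. The other is the mean value inequality. Applied to $g-A$, it gives for each $e>0$ an $r>0$ such that the ball $\|x\|<r$ is admissible and

$$\|g(x+h)-g(x)-Ah\|\le e\|h\|\qquad\text{for }\|x\|<r,\ \|x+h\|<r. \tag{1.1}$$

In particular $g$ is continuous on that ball, and $g(x)=Ax+o(\|x\|)$. Likewise $f(x)-f(0)=p(x)+o(\|x\|)$.

LEMMA 1.1. *If the origin is regular, there is a constant $c$ such that for each $x$ sufficiently near the origin some solution $z$ satisfies*

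$$\|z-x\|\le c\,\|g(x)\|.$$

The closures of the sets $\{Ah:\|h\|\le n\}$, $n=1,2,\dots$, cover $Y$, so one of them contains a ball. Being convex and symmetric, it contains a ball about zero. By homogeneity there is therefore a $K>0$ such that for each $y$ in $Y$ some $h$ satisfies

$$\|h\|\le K\|y\|,\qquad \|y+Ah\|\le \tfrac14\|y\|. \tag{1.2}$$

Take the $r$ of (1.1) for $e=1/(4K)$, and let $U$ be the neighborhood of the origin defined by $\|x\|+2K\|g(x)\|<r$. For $x$ in $U$ choose $h$ by (1.2) with $y=g(x)$. Then $\|x+h\|<r$, and (1.1) gives

$$\|g(x+h)\|\le\|g(x)+Ah\|+\frac{\|h\|}{4K}\le\tfrac12\|g(x)\|.$$

The step from $x$ to $x+h$ raises the term $\|x\|$ by at most $K\|g(x)\|$ and lowers the term $2K\|g(x)\|$ by at least that amount. Hence $x+h$ lies in $U$, and the step can be repeated indefinitely.

The successive steps have lengths at most $2^{-n}K\|g(x)\|$, $n=0,1,\dots$, so the points converge to a limit $z$ with $\|z-x\|\le 2K\|g(x)\|$. Then $\|z\|<r$, and $g(z)=0$ by continuity. This proves the lemma[6] with $c=2K$.

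---

[6] The estimate is the Lyusternik–Graves theorem in the form of a bound on distance. The argument follows Schauder's proof of the open mapping theorem, Studia Mathematica, vol. 2 (1930), pp. 1–6, with the one additional term $\|h\|/(4K)$. That approximate solvability suffices in such iterations is a known principle. See V. Pták, *A quantitative refinement of the closed graph theorem*, Czechoslovak Mathematical Journal, vol. 24 (1974), pp. 503–506; A. V. Dmitruk, A. A. Milyutin and N. P. Osmolovskii, *Lyusternik's theorem and the theory of extrema*, Russian Mathematical Surveys, vol. 35 (1980), no. 6, pp. 11–51; and the density theorem in Ioffe, loc. cit., §3.2.

---

**2. Necessary conditions.** The multiplier rule follows directly from the lemma.

THEOREM 2.1. *Let $f$ and $g$ be of class $C'$, and let the origin be a regular minimizing point. Then there is exactly one continuous linear functional $L$ on $Y$ such that*

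$$\delta f(0,\xi)+L[\delta g(0,\xi)]=0\qquad\text{for all }\xi\text{ in }X. \tag{2.1}$$

For the proof let $\xi$ be any point of $X$. For small $t>0$ the lemma provides a solution $z_t$ with

$$\|z_t-t\xi\|\le c\|g(t\xi)\|=ct\|A\xi\|+o(t). \tag{2.2}$$

Thus $z_t=O(t)$, and the minimum property gives

$$0\le f(z_t)-f(0)=p(z_t)+o(t)\le t\,p(\xi)+ct\|p\|\,\|A\xi\|+o(t).$$

Divide by $t$, let $t\to0$, and apply the result to both $\xi$ and $-\xi$. We find[7]

$$|p(\xi)|\le c\|p\|\,\|A\xi\|. \tag{2.3}$$

Since $A$ is onto, the only possible choice for $L$ is $L(A\xi)=-p(\xi)$. By (2.3) this formula is unambiguous, and the linear functional it defines has norm at most $c\|p\|$. The theorem is proved.

For the conditions of second order suppose that $f$ and $g$ are of class $C''$. Their second variations then arise from bounded bilinear maps and are continuous in $x$, uniformly for $\|\xi\|=1$. Given a continuous linear $L$ satisfying (2.1), put

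$$F(x)=f(x)+L[g(x)],\qquad Q(\xi)=\delta^2F(0,\xi).$$

The first variation of $F$ vanishes at the origin. Taylor's formula in one variable therefore gives, for small $x$, the equation $F(x)-F(0)=\frac12\delta^2F(\theta x,x)$ with $0<\theta<1$. Since $F=f$ at solutions,

$$f(x)-f(0)=\tfrac12Q(x)+o(\|x\|^2)\qquad\text{as }x\to0\text{ with }g(x)=0. \tag{2.4}$$

THEOREM 2.2. *Let $f$ and $g$ be of class $C''$, let the origin be a regular minimizing point, and let $L$ be its multiplier. Then $Q(\xi)\ge0$ whenever $A\xi=0$.*

The same points $z_t$ serve here. When $A\xi=0$, the relation (2.2) says that $z_t/t\to\xi$, and so by (2.4)

$$0\le 2\,[f(z_t)-f(0)]/t^2=Q(z_t/t)+o(1)\longrightarrow Q(\xi).$$

---

[7] This is a linearized form of the principle of exact penalties. See A. D. Ioffe, *Necessary and sufficient conditions for a local minimum*, 1, SIAM Journal on Control and Optimization, vol. 17 (1979), pp. 245–250, and J. V. Burke, *An exact penalization viewpoint of constrained optimization*, ibid., vol. 29 (1991), pp. 968–998. In that theory the multiplier is usually extracted by the calculus of subdifferentials, which is not needed here.

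---

**3. The sufficient condition.** Lemma 1.1 moves a null direction of $A$ onto the constraint. Applied to $A$ in place of $g$, it moves a point of the constraint to a null direction, and this yields sufficiency.[8]

THEOREM 3.1. *Let $f$ and $g$ be of class $C''$, and let the origin be a regular solution at which* (2.1) *holds with a continuous linear $L$. Suppose there is a $B>0$ such that $Q(\xi)\ge B$ whenever $A\xi=0$ and $\|\xi\|=1$. Then all solutions $x$ sufficiently near the origin satisfy*

$$f(x)\ge f(0)+\tfrac14B\|x\|^2.$$

*In particular $f(x)>f(0)$ for all of them except $x=0$.*

The linear function $A$ satisfies the hypotheses placed on $g$ in Lemma 1.1. Hence there is a constant $c'$ such that for each small $x$ some $\xi$ satisfies $A\xi=0$ and $\|\xi-x\|\le c'\|Ax\|$.

Now let $x$ tend to zero through solutions. Then $Ax=Ax-g(x)=o(\|x\|)$, so $\xi=x+o(\|x\|)$. Since $Q$ arises from a bounded bilinear form,

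$$Q(x)=Q(\xi)+o(\|x\|^2)\ge B\|\xi\|^2+o(\|x\|^2)=B\|x\|^2+o(\|x\|^2).$$

Substitution in (2.4) completes the proof.

---

[8] Once the distance estimates are available, the deductions of Theorems 2.2 and 3.1 are the customary ones. Compare H. Maurer and J. Zowe, *First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems*, Mathematical Programming, vol. 16 (1979), pp. 98–110. For these two theorems the only saving is that both estimates come from the single argument of §1.

---

**4. Comparison with the earlier proof.** Of the three stages described in the introduction, we have kept the category argument and the nonlinear iteration. The linear iteration is gone, and the theorem on adjoints is replaced by the definition $L(A\xi)=-p(\xi)$. The saving is thus measured on the complete proof. A reader who takes the Lyusternik–Graves theorem for granted may skip the proof of Lemma 1.1, and then gains only the removal of the third stage.

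The category argument is the only use of the completeness of $Y$, and the iteration is the only use of the completeness of $X$. Two examples show that neither step can simply be dropped.

First let $X$ be the space of continuous functions on $[0,1]$ with the maximum norm, and let $Y$ consist of the same functions with the incomplete norm $\int_0^1|y(s)|\,ds$. Put $g(x)=x$ and $f(x)=x(0)$. The origin is regular and, being the only solution, is a minimizing point. But (2.1) requires $L(y)=-y(0)$, which is discontinuous on $Y$.

Next let $Y$ be the space of real polynomials with the maximum norm on $[0,1]$, and let $X$ be the incomplete space $\mathbb R\times Y$. Put

$$f(t,u)=t,\qquad g(t,u)(s)=(1-ts)\,u(s)-t^2.$$

These functions are of class $C''$, and $A(t,u)=u$ has a bounded linear right inverse. Thus (1.2) holds, as does the full conclusion of the open mapping theorem. A comparison of degrees shows that the origin is the only solution, so it is a minimizing point. Nevertheless (2.1) fails at $\xi=(1,0)$ for every $L$. Exact solvability of the linearized equation therefore cannot replace the nonlinear iteration, whereas §1 shows that the nonlinear iteration makes the linear one unnecessary.
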